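# Sharp Error Floors for Decentralized Stochastic Optimization with Biased Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased gradient oracles limit the accuracy that decentralized nonconvex optimization can reach. For relative bias $M_f\le 1/256$, absolute bias $\sigma_f^2$ and heterogeneity uniformly bounded by $\zeta^2$, Xu et al. showed that their method Biased-DMT reaches a squared gradient norm of about $64M_f\zeta^2+16\sigma_f^2$. We determine the smallest error floor that any algorithm can guarantee, and show that momentum tracking attains it for every $M_f<1$. Let $L$ be the smoothness constant and $\Delta$ the initial gap. Under bounded heterogeneity, the optimal floor is exactly $(\sigma_f^2+M_f\zeta^2)/(1-M_f)$ whenever this value is at most $L\Delta/3$, and it can be approached at the optimal statistical rate. We then remove the heterogeneity assumption. With $\zeta$ measured only at the starting point, the optimal floor has order $\min\{L\Delta,\ \sigma_f^2+M_f\zeta^2+\sqrt{M_f}L\Delta\}$. For $\zeta=\sigma_f=0$ it is asymptotic to $\frac4\pi\sqrt{M_f}L\Delta$ as $M_f\to0$. The lower bounds hold for all randomized algorithms, even with unlimited communication.

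## I. Introduction

In decentralized stochastic optimization, $n$ agents on a connected graph solve

$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x):=\frac1n\sum_{i=1}^nf_i(\mathbf x),\tag{1}$$

where the smooth, possibly nonconvex function $f_i$ is available only to agent $i$. Compression and zeroth-order estimation often make the local stochastic gradients biased. A standard model bounds the squared bias by $M_f\|\nabla f_i(\mathbf x)\|^2+\sigma_f^2$ [2].

Xu, Liao, Fan, You and Dian [1] proposed the momentum tracking method Biased-DMT for this model and proved an error floor of order $M_f\zeta^2+\sigma_f^2$. Their theorem needs $M_f\le1/256$ and has no accompanying lower bound. For $M_f>0$ it also needs the heterogeneity to be bounded on all of $\mathbb R^d$. This excludes even quadratics with different Hessians.

Removing that assumption changes the answer, for the following informal reason. To find a gradient of norm $g$, a method may have to travel a distance $\Delta/g$. The local gradients can grow to $L\Delta/g$ along the way, so the bias can grow to $\sqrt{M_f}L\Delta/g$. This conceals the global gradient once $g^2\approx\sqrt{M_f}L\Delta$. We make this precise and obtain the following results.

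- **Convergence without Bounded Heterogeneity.** Theorem 1 gives an explicit bound for every $M_f<1$, assuming only smoothness, a finite initial gap, a connected network and the oracle model. The threshold $M_f<1$ cannot be improved.
- **Sharp Error Floors.** One formula, (5), gives the floor with or without bounded heterogeneity. It is exactly optimal in the bounded case when it is at most $L\Delta/3$ (Theorem 2). In general, it is optimal up to a factor that tends to one as the floor becomes small relative to $(1-M_f)^2L\Delta$ (Theorem 3).
- **Optimal Statistical Rate.** With accelerated gossip and $N$ calls per agent, the excess over the floor has leading term of order $\frac{\sigma}{1-M_f}\sqrt{L\Delta/(nN)}$, where $\sigma^2$ is the noise variance (Corollary 2). Theorem 2 matches this term.

## II. Related Work

### A. Decentralized Optimization and Momentum Tracking

For unbiased oracles, momentum tracking converges without a uniform heterogeneity bound [3], [4]. Minibatching combined with accelerated gossip [5] gives the rate $\sigma\sqrt{L\Delta/(nN)}+L\Delta/(\sqrt\rho N)$ up to logarithms, where $\rho$ is the spectral gap. This rate is optimal [6], [7]. We use that combination in Corollary 2. We also use the auxiliary sequence familiar from momentum SGD [8] and the $n^{-1/3}$ momentum scaling of [4].

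### B. Optimization with Biased Gradients

Ajalloeian and Stich [2] proved the floor $\sigma_f^2/(1-M_f)$ for single-agent SGD and observed that a fixed point of biased gradient descent can attain it. Our descent lemma follows theirs, but keeps a negative term that is needed to control growing heterogeneity. Shyam and Bullins [9] gave complexity lower bounds for zero-respecting algorithms under absolute bias, with the floor specified up to a constant. Jiang et al. [10] analyzed decentralized SGD with biased gradients. As reported in [1], their bound depends on uniform heterogeneity.

Beznosikov et al. [11] showed that biased compression can make distributed gradient descent diverge on quadratics. In Byzantine-robust learning, order-optimal floors are known when heterogeneity is bounded by a constant plus a multiple of $\|\nabla F\|^2$ [12]. We know of no earlier characterization of the floor under relative bias without a global heterogeneity condition.

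### C. Summary of Theoretical Comparisons

Table I compares floors for the expected squared gradient norm. In its last row, $\zeta$ is measured at the starting point only.

**Table I. Comparison of error floors.**

| Result | Relative bias | Heterogeneity | Floor | Lower bound for all algorithms |
|---|---|---|---|---|
| SGD [2] | $M_f<1$ | single agent | $\frac{\sigma_f^2}{1-M_f}$ | not given |
| Biased-DMT [1] | $M_f\le\frac1{256}$ | bounded | $16\sigma_f^2+64M_f\zeta^2$ | not given |
| **This paper** | $M_f<1$ | bounded | $\frac{\sigma_f^2+M_f\zeta^2}{1-M_f}$ | Theorem 2 |
| **This paper** | $M_f<1$ | unrestricted | $\mathcal O\Big(\frac{\sigma_f^2+M_f\zeta^2+\sqrt{M_f}L\Delta}{1-M_f}\Big)$ | Theorem 3, Corollary 3 |

## III. Preliminaries

### A. Notations

Local vectors form the columns of $d\times n$ matrices, such as $\mathbf X^t=[\mathbf x_1^t,\dots,\mathbf x_n^t]$. A bar denotes the column average. We write $\mathbf J=\frac1n\mathbf 1\mathbf 1^\top$ and $\hat{\mathbf X}=\mathbf X(\mathbf I-\mathbf J)$. For random sequences of vectors (or scalars) and of matrices, define the norms

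$$\|\mathbf a\|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf a^t\|^2,\qquad \|\mathbf A\|_T^2=\frac1{nT}\sum_{t=0}^{T-1}\mathbb E\|\mathbf A^t\|_F^2 .$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### B. Algorithm: Biased-DMT

Fix a step size $\eta>0$, a momentum parameter $\lambda\in(0,1]$, a mixing matrix $\mathbf W$, and $\mathbf Q\in\{\mathbf I,\mathbf W\}$.

**Algorithm 1.** Set $\mathbf X^0=\mathbf x^0\mathbf 1^\top$ and $\mathbf M^{-1}=\mathbf V^{-1}=\mathbf 0$. For $t=0,\dots,T-1$, query $\mathbf G^t=[\tilde g_1(\mathbf x_1^t),\dots,\tilde g_n(\mathbf x_n^t)]$ and update

$$\begin{aligned}\mathbf M^t&=(1-\lambda)\mathbf M^{t-1}+\lambda\mathbf G^t,\\ \mathbf V^t&=\mathbf V^{t-1}\mathbf W+\mathbf M^t-\mathbf M^{t-1},\\ \mathbf X^{t+1}&=\mathbf X^t\mathbf W-\eta\mathbf V^t\mathbf Q.\end{aligned}\tag{2}$$

For $\mathbf Q=\mathbf I$ this is the method of [1], except that the buffers start at $\lambda\mathbf G^0$ instead of $\mathbf G^0$. The option $\mathbf Q=\mathbf W$ needs no additional communication and is used in Corollary 2. We put $q=\|\mathbf Q-\mathbf J\|_2\le1$. The error is measured at both the averaged and the local iterates:

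$$\mathrm{Err}_T=\max\Big\{\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar{\mathbf x}^t)\|^2,\ \frac1{nT}\sum_{t<T}\sum_{i=1}^n\mathbb E\|\nabla F(\mathbf x_i^t)\|^2\Big\}.$$

### C. Assumptions

**Assumption 1 (Smoothness and Initial Gap).** Each $\nabla f_i$ is $L$-Lipschitz, and $F(\mathbf x^0)-\inf F\le\Delta$, where $L,\Delta>0$.

This implies $\|\nabla F(\mathbf x^0)\|^2\le2L\Delta$, so an error of order $L\Delta$ is trivial to achieve.

**Assumption 2 (Network Topology).** The matrix $\mathbf W$ satisfies $\mathbf W\mathbf 1=\mathbf W^\top\mathbf 1=\mathbf 1$ and $\|\mathbf W-\mathbf J\|_2\le1-\rho$ for some $\rho\in(0,1]$.

**Assumption 3 (Biased Gradient Oracle).** Oracle calls use independent randomness. A call $\tilde g_i(\mathbf x)$ has mean $\nabla f_i(\mathbf x)+\mathbf b_i(\mathbf x)$ and variance at most $\sigma^2$, where

$$\|\mathbf b_i(\mathbf x)\|^2\le M_f\|\nabla f_i(\mathbf x)\|^2+\sigma_f^2.\tag{3}$$

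We describe heterogeneity by two numbers $\zeta\ge0$ and $\kappa\in[0,L]$ such that, for all $\mathbf x$,

$$\mathcal H(\mathbf x):=\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(\mathbf x)-\nabla F(\mathbf x)\|^2\Big)^{1/2}\le\zeta+\kappa\|\mathbf x-\mathbf x^0\|.\tag{4}$$

**Remark 1.** Condition (4) imposes no restriction. The function $\mathcal H(\mathbf x)=n^{-1/2}\|[\nabla f_1(\mathbf x),\dots,\nabla f_n(\mathbf x)](\mathbf I-\mathbf J)\|_F$ is $L$-Lipschitz, so (4) always holds with $\kappa=L$ and $\zeta=\mathcal H(\mathbf x^0)$. The bounded heterogeneity assumed in [1] is the case $\kappa=0$.

## IV. Convergence Analysis

Throughout this section, Assumptions 1–3 and (4) hold, and $M_f<1$. Put $\gamma=1-M_f$ and $\omega=\kappa\sqrt{M_f}$. The error floor is

$$\mathcal E=\inf_{0<\phi<\pi/2}\mathcal E(\phi),\qquad \mathcal E(\phi)=\frac1\gamma\Big(\sigma_f^2+\frac{M_f\zeta^2\tan\phi+2\omega\Delta}{\phi}\Big).\tag{5}$$

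It equals $(\sigma_f^2+M_f\zeta^2)/\gamma$ if $\kappa=0$, and $(\sigma_f^2+\frac4\pi\omega\Delta)/\gamma$ if $\zeta=0$. In general, the inequality $\tan\phi\ge\phi$ and the choice $\phi=1$ give

$$\sigma_f^2+M_f\zeta^2+\omega\Delta\ \le\ \gamma\mathcal E\ \le\ 2(\sigma_f^2+M_f\zeta^2+\omega\Delta).\tag{6}$$

The analysis first compares the iterates with an auxiliary SGD sequence. It then bounds the heterogeneity along that sequence, and finally combines both estimates with a descent inequality.

### A. Auxiliary Lemmas

Split $\mathbf G^t=\mathbf A^t+\mathbf B^t+\boldsymbol\Xi^t$ into true gradients, biases and noise. Let $\mathbf u^t$ and $\boldsymbol\xi^t$ be the column averages of $\mathbf A^t+\mathbf B^t$ and $\boldsymbol\Xi^t$. The $\boldsymbol\xi^t$ are martingale differences with variance at most $\sigma^2/n$. Define

$$\mathbf z^t=\mathbf x^0-\eta\sum_{s<t}(\mathbf u^s+\boldsymbol\xi^s),\qquad e=\|\mathbf X-\mathbf z\mathbf 1^\top\|_T,$$

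$$\nu=L\eta\Big(\frac{1-\lambda}\lambda+\frac{4q\lambda}{\rho^2}\Big),\qquad r_0=\nu\sigma\sqrt{\frac\lambda n}+\frac{2qL\eta}{\rho^2}\Big(2\lambda\sqrt\rho\,\sigma+\frac\zeta{\sqrt T}\Big).$$

**Lemma 1 (Consensus and Momentum Error).** If $L\eta\le\lambda/2$ and $qL\eta\le\rho^2/4$, then

$$Le\le\nu(\|\mathbf u\|_T+\|\mathbf B\|_T)+r_0.$$

*Proof:* See Appendix A.

The next lemma bounds the growth of heterogeneity by the energy $\|\mathbf u\|_T^2$ of the trajectory.

**Lemma 2 (Heterogeneity along the Trajectory).** For every $\phi\in(0,\pi/2)$,

$$\|\mathcal H(\mathbf z)\|_T\le Y+\kappa\eta\sigma\sqrt{\frac Tn},\qquad\text{where}\quad Y^2=\frac{\tan\phi}\phi\zeta^2+\Big(\frac{\kappa\eta T}\phi\Big)^2\|\mathbf u\|_T^2 .$$

*Proof:* See Appendix B.

### B. Main Convergence Results

The same energy appears with a favorable sign in the descent inequality.

**Lemma 3 (Descent Lemma).**

$$\|\nabla F(\mathbf z)\|_T^2+(1-L\eta)\|\mathbf u\|_T^2\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}n+\|\mathbf u-\nabla F(\mathbf z)\|_T^2 .$$

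*Proof:* See Appendix C.

**Theorem 1 (Convergence Bound).** Let $\varepsilon\in(0,1/4]$ and $\phi\in(0,\pi/2)$. Suppose that

$$L\eta\le\frac\lambda2,\qquad qL\eta\le\frac{\rho^2}4,\qquad \nu\le\frac{\varepsilon\gamma}{200},\qquad L\eta+\frac{\omega\eta T}\phi\le1-\varepsilon.\tag{7}$$

Then, with $r=r_0+\omega\eta\sigma\sqrt{T/n}$,

$$\mathrm{Err}_T\le\frac{1+\varepsilon}\gamma\Big(\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}n+\sigma_f^2+\frac{\tan\phi}\phi M_f\zeta^2\Big)+\frac{320\,r^2}{\varepsilon\gamma^2}.\tag{8}$$

*Proof:* See Appendix D.

**Remark 2.** For $\omega>0$, the last condition in (7) keeps $\eta T$ below $\pi/(2\omega)$. Some such limit is needed, as an example in the spirit of [11] shows. Take $f_{1,2}(x)=\frac12(\mu\pm\kappa)x^2$ with $0<\mu<\omega$, and oracles $(1\mp\sqrt{M_f})f_{1,2}'$. With $\mathbf W=\mathbf Q=\mathbf J$ and $\lambda=1$, the iterates are $(1+\eta(\omega-\mu))^tx^0$. They diverge for every fixed $\eta>0$ and $x^0\ne0$.

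To tune the method, choose $\phi$ with $\mathcal E(\phi)\le(1+\varepsilon)\mathcal E$. For a parameter $\Theta\ge2$, set

$$\frac1\eta=\frac{\omega T}{(1-\varepsilon)\phi}+\sigma\sqrt{\frac{LT}{n\Delta}}+\Theta L.\tag{9}$$

**Corollary 1 (Linear Speedup).** Let $\mathbf Q=\mathbf I$, $\lambda=\rho n^{-1/3}$ and $\Theta=4/\rho^2+1000/(\varepsilon\gamma\lambda)$. For all $T\ge1$ and $\varepsilon\in(0,1/4]$,

$$\mathrm{Err}_T\le(1+5\varepsilon)\mathcal E+\frac{4\sigma}\gamma\sqrt{\frac{L\Delta}{nT}}+\frac CT\Big[\frac{L\Delta}{\gamma\rho^2}+\frac1{\varepsilon\gamma^2}\Big(\frac{n^{1/3}L\Delta}\rho+\zeta^2+\frac{\sigma^2}n\Big)\Big].$$

In particular, $\varepsilon=1/(4\sqrt T)$ gives $\mathrm{Err}_T\le\mathcal E+\mathcal O(T^{-1/2})$ for fixed problem parameters.

**Corollary 2 (Accelerated Gossip).** Let $\mathbf W$ be symmetric, let $N\ge1$, and put

$$k=\Big\lceil\frac1{\sqrt\rho}\log_2\Big(\frac{3200N}\gamma\Big(1+\frac{\zeta+\sigma}{\sqrt{L\Delta}}\Big)\Big)\Big\rceil.$$

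With at most $N$ oracle calls per agent and $N$ exchanges between neighbors, one can compute a point $\mathbf x_{\rm out}$ such that

$$\mathbb E\|\nabla F(\mathbf x_{\rm out})\|^2\le\mathcal E+\frac C\gamma\Big(\sigma\sqrt{\frac{L\Delta}{nN}}+\frac{kL\Delta}N\Big).\tag{10}$$

The point is either $\mathbf x^0$ or a uniformly random local iterate of Algorithm 1, run with batches of size $k$ and $k$ Chebyshev gossip steps per iteration.

*Proof of Corollaries 1 and 2:* See Appendix E.

**Remark 3.** These results improve Theorem 1 of [1] even in its own setting, $\kappa=0$.

- **Range and floor.** The range grows from $M_f\le1/256$ to $M_f<1$. On the old range, the coefficients $64$ and $16$ both drop to at most $256/255$.
- **Leading term.** That theorem requires $L\eta\le\rho\lambda/8$. Its terms $4\Phi^0/(\eta T)+8\lambda\sigma^2/n$ therefore sum to at least $32\sigma\sqrt{L\Phi^0/(\rho nT)}$, where $\Phi^0\ge F(\mathbf x^0)-\inf F$. (The tuning in Corollary 1 of [1] meets this requirement only for $\rho\ge1/2$.) Our leading terms do not depend on $\rho$.

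## V. Lower Bounds

Fix $n\ge2$ and the parameters $L,\Delta,\sigma,M_f,\sigma_f,\zeta,\kappa$. Consider all randomized algorithms that know these parameters and $\mathbf x^0$, communicate freely, and make at most $N$ adaptive calls to each gradient oracle. Define

$$\mathcal E_N^*=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\mathbb E\|\nabla F(\mathbf x_{\rm out})\|^2,\qquad \mathcal E^*=\inf_N\mathcal E_N^*.$$

The supremum is over instances of any dimension that satisfy Assumptions 1 and 3 and (4). We always have $\mathcal E^*\le2L\Delta$, and Corollary 1 gives $\mathcal E^*\le\mathcal E$ for $M_f<1$.

Both constructions use the bias to conceal the location of a smoothed cone.

**Lemma 4 (Hidden Cones).** For every $\ell>0$ and $m\ge1$ there are nonnegative, $1$-Lipschitz, $(1/\ell)$-smooth functions $\Psi_0,\dots,\Psi_m$ on $\mathbb R^m$ with the following properties, where $j$ ranges over $1,\dots,m$.

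1. $\Psi_0(\mathbf 0)=0$, $\Psi_j(\mathbf 0)=3\ell/2$, and $0\le\Psi_j-\Psi_0\le4\ell$.
2. $\langle\nabla\Psi_j,\nabla\Psi_0\rangle\ge0$ everywhere.
3. At each point, $\|\nabla\Psi_j\|=1$ for all but at most one $j$.

*Proof:* See Appendix F.

**Theorem 2 (Bounded Heterogeneity).** Let $\kappa=0$. If $M_f<1$ and $L\Delta\ge3\mathcal E$, then

$$\mathcal E_N^*\ge\mathcal E+c\min\Big\{L\Delta,\ \frac\sigma\gamma\sqrt{\frac{L\Delta}{nN}}\Big\},\qquad\text{and}\qquad\mathcal E^*=\frac{\sigma_f^2+M_f\zeta^2}{1-M_f}.$$

If $M_f\ge1$, then $\mathcal E^*\ge2L\Delta/3$, even when $\sigma=\sigma_f=\zeta=0$.

*Proof:* See Appendix G.

**Theorem 3 (Growing Heterogeneity).** There is an absolute constant $C_0$ such that the following holds for all $\kappa\in[0,L]$, $M_f<1$ and $\varepsilon\in(0,1/4]$. If $L\Delta\ge C_0\varepsilon^{-7}\gamma^{-2}\mathcal E$, then

$$(1-3\varepsilon)\mathcal E\le\mathcal E^*\le\mathcal E.$$

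*Proof:* See Appendix H.

**Corollary 3 (No Heterogeneity Assumption).** Let $\kappa=L$, so that only $\mathcal H(\mathbf x^0)\le\zeta$ is assumed. For all parameter values, and with absolute constants,

$$\mathcal E^*\asymp\min\big\{L\Delta,\ \sigma_f^2+M_f\zeta^2+\sqrt{M_f}\,L\Delta\big\}.$$

If $\zeta=\sigma_f=0$, then $\mathcal E^*=(4/\pi+o(1))\sqrt{M_f}\,L\Delta$ as $M_f\to0$.

*Proof:* See Appendix I.

## VI. Conclusion

Momentum tracking tolerates every relative bias below one and needs no uniform heterogeneity bound. Its floor (5) is optimal in the sense of Theorems 2 and 3. Without bounded heterogeneity, the floor contains an unavoidable term of order $\sqrt{M_f}L\Delta$, and limiting the total step length $\eta T$ suffices to attain it.

Our tuning uses the problem parameters, and the lower bounds use high dimension. For $\kappa>0$, the leading constant of the floor is determined only in the asymptotic regime of Theorem 3, and we prove no lower bound on the rate of approach. We also do not show that the $1/N$ term in (10) is optimal.

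## Appendix

### A. Proof of Lemma 1

Gradients and biases grow at most linearly, so all second moments are finite by induction. Averaging (2) gives $\bar{\mathbf v}^t=\bar{\mathbf m}^t$ and $\bar{\mathbf x}^{t+1}=\bar{\mathbf x}^t-\eta\bar{\mathbf m}^t$. Summing the identity $\mathbf u^t+\boldsymbol\xi^t=\bar{\mathbf m}^t+\frac{1-\lambda}\lambda(\bar{\mathbf m}^t-\bar{\mathbf m}^{t-1})$ gives $\mathbf z^t=\bar{\mathbf x}^t-\eta\frac{1-\lambda}\lambda\bar{\mathbf m}^{t-1}$. Hence

$$e\le\|\hat{\mathbf X}\|_T+\eta\frac{1-\lambda}\lambda\|\bar{\mathbf m}\|_T.\tag{11}$$

**Linear filters.** Extend sequences by zero to negative times. Let $\mathcal S$ be the one-step delay, let $\mathcal D=\mathrm{Id}-\mathcal S$, and define

$$(\mathcal M\mathbf Y)^t=\lambda\sum_{s\le t}(1-\lambda)^{t-s}\mathbf Y^s,\qquad(\mathcal R\mathbf Y)^t=\sum_{s\le t}\mathbf Y^s(\mathbf W-\mathbf J)^{t-s}.$$

These operators commute. By the triangle inequality, $\mathcal S$ and $\mathcal M$ have norm at most $1$ with respect to $\|\cdot\|_T$, and $\mathcal R$ has norm at most $1/\rho$. The operator $\mathcal D\mathcal M=\lambda(\mathrm{Id}-\mathcal S\mathcal M)$ has norm at most $2\lambda$.

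Orthogonality of martingale differences gives

$$\|\mathcal R\hat{\boldsymbol\Xi}\|_T^2\le\sigma^2\sum_{j\ge0}(1-\rho)^{2j}\le\frac{\sigma^2}\rho,\qquad\|\mathcal M\boldsymbol\xi\|_T^2\le\frac{\lambda^2\sigma^2}n\sum_{j\ge0}(1-\lambda)^{2j}\le\frac{\lambda\sigma^2}n.$$

Since $\bar{\mathbf m}=\mathcal M(\mathbf u+\boldsymbol\xi)$, we obtain

$$\|\bar{\mathbf m}\|_T\le\|\mathbf u\|_T+\sigma\sqrt{\lambda/n}.\tag{12}$$

**Bounding the consensus error.** Multiplying (2) by $\mathbf I-\mathbf J$ gives $\hat{\mathbf V}=\mathcal R\mathcal D\mathcal M\hat{\mathbf G}$ and $\hat{\mathbf X}=-\eta(\mathcal S\mathcal R\hat{\mathbf V})(\mathbf Q-\mathbf J)$. Treating the three parts of $\mathbf G$ separately,

$$\|\hat{\mathbf X}\|_T\le\frac{q\eta}{\rho^2}\big(\|\mathcal D\hat{\mathbf A}\|_T+2\lambda\|\mathbf B\|_T+2\lambda\sqrt\rho\,\sigma\big).$$

We have $\|\hat{\mathbf A}^0\|_F^2\le n\zeta^2$. For $t\ge1$, we have $\mathbf X^t-\mathbf X^{t-1}=\hat{\mathbf X}^t-\hat{\mathbf X}^{t-1}-\eta\bar{\mathbf m}^{t-1}\mathbf 1^\top$. Smoothness therefore gives

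$$\|\mathcal D\hat{\mathbf A}\|_T\le\zeta/\sqrt T+2L\|\hat{\mathbf X}\|_T+L\eta\|\bar{\mathbf m}\|_T.$$

Because $2qL\eta/\rho^2\le1/2$ and $L\eta\le2\lambda$, it follows that

$$\|\hat{\mathbf X}\|_T\le\frac{2q\eta}{\rho^2}\Big(\frac\zeta{\sqrt T}+2\lambda\|\bar{\mathbf m}\|_T+2\lambda\|\mathbf B\|_T+2\lambda\sqrt\rho\,\sigma\Big).$$

Substitute this and (12) into (11), and multiply by $L$. $\square$

### B. Proof of Lemma 2

Let $y_t=\zeta+\kappa\eta\sum_{s<t}\|\mathbf u^s\|$. By (4), $\mathcal H(\mathbf z^t)\le y_t+\kappa\eta\|\sum_{s<t}\boldsymbol\xi^s\|$. The last sum has second moment at most $T\sigma^2/n$, so it suffices to show $\|y\|_T\le Y$.

We use the classical Riccati argument for Wirtinger-type inequalities [13, Ch. VII]. Fix a sample path, and let $y:[0,1]\to\mathbb R$ interpolate the values $y(t/T)=y_t$ linearly. The function $\psi(s)=\phi\tan(\phi(1-s))$ satisfies $\psi'=-\phi^2-\psi^2$. Thus, almost everywhere,

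$$y'^2-\phi^2y^2=(y'-\psi y)^2+(\psi y^2)'.$$

Integration gives $\phi^2\int_0^1y^2\le\zeta^2\phi\tan\phi+\int_0^1y'^2$. Since $y$ is nonnegative and nondecreasing,

$$\frac1T\sum_{t<T}y_t^2\le\int_0^1y^2\le\frac{\tan\phi}\phi\zeta^2+\Big(\frac{\kappa\eta T}\phi\Big)^2\frac1T\sum_{t<T}\|\mathbf u^t\|^2.$$

Take expectations. $\square$

### C. Proof of Lemma 3

Both $\mathbf z^t$ and $\mathbf u^t$ are determined before the calls of iteration $t$. Conditioning on that history and using smoothness,

$$\mathbb E_tF(\mathbf z^{t+1})\le F(\mathbf z^t)-\eta\langle\nabla F(\mathbf z^t),\mathbf u^t\rangle+\frac{L\eta^2}2\Big(\|\mathbf u^t\|^2+\frac{\sigma^2}n\Big).$$

Apply $2\langle\mathbf a,\mathbf b\rangle=\|\mathbf a\|^2+\|\mathbf b\|^2-\|\mathbf a-\mathbf b\|^2$. Then take expectations, sum over $t<T$, and divide by $\eta T/2$. $\square$

### D. Proof of Theorem 1

Let $K$ be the expression in large parentheses in (8). Put

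$$G=\|\nabla F(\mathbf z)\|_T,\quad U=\|\mathbf u\|_T,\quad P=\sqrt{M_f(G^2+Y^2)+\sigma_f^2},\quad\delta=Le+\omega\eta\sigma\sqrt{T/n}.$$

By smoothness and Jensen's inequality, $\mathrm{Err}_T\le\Gamma^2$, where $\Gamma=G+\delta$.

**Bounding the bias.** We have $\frac1n\sum_i\|\nabla f_i(\mathbf x)\|^2=\|\nabla F(\mathbf x)\|^2+\mathcal H(\mathbf x)^2$. Lemma 2 and smoothness then give

$$\|\mathbf A\|_T\le\sqrt{G^2+Y^2}+\kappa\eta\sigma\sqrt{T/n}+Le.$$

By (3), $\|\mathbf B\|_T\le(M_f\|\mathbf A\|_T^2+\sigma_f^2)^{1/2}\le P+\delta$. Consequently,

$$\|\mathbf u-\nabla F(\mathbf z)\|_T\le\|\mathbf B\|_T+Le\le P+2\delta.$$

**Cancelling the growth of heterogeneity.** The last condition in (7) implies $(\omega\eta T/\phi)^2\le1-L\eta-\varepsilon$. Hence

$$\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}n+P^2\le K+M_fG^2+(1-L\eta-\varepsilon)U^2.\tag{13}$$

Lemma 3 now gives $\gamma G^2+\varepsilon U^2\le K+4P\delta+4\delta^2$. Let $\Sigma=(G^2+U^2+K)^{1/2}$. Then $G,U\le\Sigma$, and $P\le\Sigma$ by (13). Therefore

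$$\gamma\Gamma^2+\varepsilon U^2\le K+6\Sigma\delta+5\delta^2.\tag{14}$$

**Absorbing the network error.** Put $\theta=\varepsilon\gamma/4\le1/16$, so that $\nu\le\theta/50\le1/800$. Lemma 1 gives $\delta\le\nu(U+P+\delta)+r$, and so $\delta\le4\nu\Sigma+2r$. Thus

$$6\Sigma\delta+5\delta^2\le(24\nu+160\nu^2)\Sigma^2+12\Sigma r+40r^2\le\theta\Sigma^2+\frac{75r^2}\theta.$$

The last step uses $24\nu+160\nu^2\le\theta/2$, $12\Sigma r\le\theta\Sigma^2/2+72r^2/\theta$, and $40\le3/\theta$.

Insert this in (14), and use $G\le\Gamma$ and $\theta\le\varepsilon/4$. We get

$$\gamma\Big(1-\frac\varepsilon4\Big)\Gamma^2\le\Big(1+\frac\varepsilon4\Big)K+\frac{300r^2}{\varepsilon\gamma}.$$

Since $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$ and $1-\varepsilon/4\ge15/16$, (8) follows. $\square$

### E. Proofs of Corollaries 1 and 2

The step size (9) satisfies the last condition in (7), because $(1-\varepsilon)\Theta\ge1$. It also gives

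$$L\eta\le\frac1\Theta,\qquad L\eta\sigma\le\sqrt{\frac{nL\Delta}T},\qquad r\le r_0+\frac{2\sigma}{\sqrt{nT}},$$

$$K\le\frac{\gamma\mathcal E(\phi)}{1-\varepsilon}+3\sigma\sqrt{\frac{L\Delta}{nT}}+\frac{2\Theta L\Delta}T.$$

We have $(1+\varepsilon)^2/(1-\varepsilon)\le1+5\varepsilon$. So whenever the first three conditions in (7) hold,

$$\mathrm{Err}_T\le(1+5\varepsilon)\mathcal E+\frac{4\sigma}\gamma\sqrt{\frac{L\Delta}{nT}}+\frac{3\Theta L\Delta}{\gamma T}+\frac{320r^2}{\varepsilon\gamma^2}.\tag{15}$$

**Corollary 1.** Since $\lambda\le\rho$, we have $\nu\le5L\eta/\lambda$. The stated $\Theta$ therefore ensures (7). With $\lambda=\rho n^{-1/3}$,

$$r_0\le\frac{9L\eta\sigma}{\sqrt\rho\,n^{1/3}}+\frac\zeta{2\sqrt T}\le9\sqrt{\frac{n^{1/3}L\Delta}{\rho T}}+\frac\zeta{2\sqrt T}.$$

Substitution in (15) proves the claim.

**Corollary 2.** Put $\varepsilon=\sigma/(\gamma\sqrt{nNL\Delta})+k/N$. If $\varepsilon>1/4$ or $\mathcal E>2L\Delta$, then $\mathbf x^0$ satisfies (10), since its error is at most $2L\Delta$. Assume that neither holds.

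Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and set

$$\mathbf P=\mathsf T_k\big(\mathbf W/(1-\rho)\big)\big/\mathsf T_k\big(1/(1-\rho)\big),$$

with $\mathbf P=\mathbf W=\mathbf J$ if $\rho=1$. Multiplication by $\mathbf P$ takes at most $k$ exchanges and preserves averages. We have $|\mathsf T_k|\le1$ on $[-1,1]$, and $\mathsf T_k(1/(1-\rho))\ge\frac12(1+\sqrt\rho)^k\ge2^{k\sqrt\rho-1}$. Since $\varepsilon\ge1/N$, the number $q=\|\mathbf P-\mathbf J\|_2$ satisfies

$$q\le\varepsilon\gamma/1600,\qquad q(\zeta+\sigma)\le\varepsilon\gamma\sqrt{L\Delta}.$$

Run Algorithm 1 with $\mathbf P$ in place of both $\mathbf W$ and $\mathbf Q$. Use $\lambda=1$, $\Theta=2$, batches of size $k$, and $T=\lfloor N/k\rfloor\ge N/(2k)$. The products $\mathbf X^t\mathbf P$ and $\mathbf V^t\mathbf P$ are computed in the same $k$ exchanges, so both budgets are respected.

The assumptions hold with gap $1/2$ and variance $\sigma^2/k$, and we use this variance in (9). Then $L\eta\le1/2$ and $\nu\le8q$, so (7) holds. Moreover,

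$$r\le Cq(\zeta+\sigma)+\frac{2\sigma}{\sqrt{nkT}}\le C\varepsilon\gamma\sqrt{L\Delta}.$$

Both $5\varepsilon\mathcal E$ and the last term of (15) are thus at most $C\varepsilon L\Delta$. This proves (10). $\square$

### F. Proof of Lemma 4

Let $h(t)=t^2/(2\ell)$ for $0\le t\le\ell$, and $h(t)=t-\ell/2$ for $t\ge\ell$. With the standard basis vectors $\mathbf e_j$, define

$$\Psi_j(\mathbf y)=h(\|\mathbf y-2\ell\mathbf e_j\|),\qquad\Psi_0(\mathbf y)=h\big((\|\mathbf y\|-2\ell)_+\big).$$

Each is the Moreau envelope, with parameter $\ell$, of the distance to a closed convex set. Each is therefore nonnegative, $1$-Lipschitz and $(1/\ell)$-smooth.

The argument of $h$ in $\Psi_j$ exceeds the one in $\Psi_0$ by an amount in $[0,4\ell]$. As $h$ is nondecreasing and $1$-Lipschitz, property 1 follows.

If $\nabla\Psi_0(\mathbf y)\ne\mathbf 0$, then $\|\mathbf y\|>2\ell$, so $\langle\mathbf y,\mathbf y-2\ell\mathbf e_j\rangle\ge0$. This gives property 2.

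Finally, $\|\nabla\Psi_j\|=1$ outside the ball of radius $\ell$ around $2\ell\mathbf e_j$. These balls are disjoint, which gives property 3. $\square$

### G. Proof of Theorem 2

We use the following form of Theorem 3 of Arjevani et al. [14].

> For all $L,\Delta',\sigma'>0$ and $N'\ge1$, there is a distribution over $L$-smooth functions $H$ with $H(\mathbf 0)-\inf H\le\Delta'$, equipped with unbiased gradient oracles $g$ of variance at most $\sigma'^2$, such that the output of every randomized algorithm making $N'$ calls satisfies
> $$\mathbb E\|\nabla H(\mathbf w_{\rm out})\|^2\ge c\min\{L\Delta',\ \sigma'\sqrt{L\Delta'/N'}\}.$$

Apply it with $\Delta'=\Delta/2$, $N'=nN$ and $\sigma'=\sigma/(1-\sqrt{M_f})\ge\sigma/\gamma$. If $\sigma=0$, take $H=0$ and $g=0$.

Let $\mathbf d_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$. These unit vectors sum to zero. Take $\ell=\sqrt{\mathcal E}/L$, and draw $j$ uniformly from $\{1,\dots,m\}$, independently of everything else. For $\mathbf x=(\mathbf w,\mathbf v,\mathbf y)$ and $\mathbf x^0=\mathbf 0$, set

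$$f_i(\mathbf x)=H(\mathbf w)+\zeta\langle\mathbf d_i,\mathbf v\rangle+\sqrt{\mathcal E}\,\Psi_j(\mathbf y),\qquad\tilde g_i(\mathbf x)=\big((1-\sqrt{M_f})g(\mathbf w),\ \zeta\mathbf d_i,\ \mathbf 0\big).$$

The cone is omitted if $\mathcal E=0$.

Each $f_i$ is $L$-smooth, $\mathcal H\equiv\zeta$, and the variance is at most $\sigma^2$. The initial gap is at most $\Delta/2+3\mathcal E/(2L)\le\Delta$. Condition (3) holds because

$$\|\mathbf b_i\|^2-M_f\|\nabla f_i\|^2=\gamma\mathcal E\|\nabla\Psi_j\|^2-M_f\zeta^2\le\sigma_f^2.$$

The oracles do not depend on $j$, so the output is independent of $j$. They can be simulated with $nN$ calls to $g$. Property 3 of Lemma 4 and the quoted theorem give

$$\mathbb E\|\nabla F(\mathbf x_{\rm out})\|^2\ge\Big(1-\frac1m\Big)\mathcal E+c\min\Big\{L\Delta,\frac\sigma\gamma\sqrt{\frac{L\Delta}{nN}}\Big\}.$$

Let $m\to\infty$. Together with $\mathcal E^*\le\mathcal E$, this proves the claims for $M_f<1$.

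For $M_f\ge1$, take $f_i=L\ell\,\Psi_j$ with $\ell^2=2\Delta/(3L)$. The oracle that always returns zero satisfies (3). The same averaging gives $\mathcal E^*\ge L^2\ell^2=2L\Delta/3$. $\square$

### H. Proof of Theorem 3

Only the lower bound remains. If $\sigma_f^2+M_f\zeta^2\ge(1-\varepsilon)\gamma\mathcal E$, it follows from Theorem 2, because instances with $\kappa=0$ are admissible. Assume the opposite, which forces $\omega>0$. Define $w_0$ and $R>w_0$ by

$$w_0=\zeta/\kappa,\qquad\gamma\mathcal E=\sigma_f^2+\omega^2R^2.$$

Then $\omega^2(R^2-w_0^2)>\varepsilon\gamma\mathcal E$.

We construct an objective with a visible slope $p$ and a concealed slope $a$ such that $p^2+a^2\ge(1-\varepsilon)\mathcal E$. As one descends the visible slope, the heterogeneity grows, and this allows the oracle to conceal more.

**1. The cost of the visible slope.** Write $w_0=R\cos\phi$ with $\phi\in(0,\pi/2]$. The inequality $\mathcal E\le\mathcal E(\phi)$, taken as a limit when $\zeta=0$, reads

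$$\omega^2R^2\phi\le\omega^2R^2\sin\phi\cos\phi+2\omega\Delta.$$

Hence

$$\int_{w_0}^R\omega\sqrt{R^2-s^2}\,ds=\frac{\omega R^2}2(\phi-\sin\phi\cos\phi)\le\Delta.\tag{16}$$

By concavity, the integral is at least $\frac12(R-w_0)\sqrt{\varepsilon\gamma\mathcal E}$. Put

$$\delta=\frac{\varepsilon\Delta}{7\sqrt{\mathcal E}},\qquad s_0=w_0+\delta,\qquad\Lambda=45\,\varepsilon^{-3/2}\gamma^{-1/2}.$$

It follows that $R/s_0\le1+(R-w_0)/\delta\le\Lambda/3$.

**2. A curved coordinate.** For $w\in\mathbb R$ and $\mathbf v\in\mathbb R^2$, let

$$\Pi(w)=\int_0^w\max\{t,s_0\}\,dt,\qquad\mu(t)=\min\{1,(2-t/R)_+\},\qquad\chi(\mathbf v)=\int_0^{\|\mathbf v\|}t\mu(t)\,dt.$$

Note that $0\le\chi\le2R^2$. Define $s=s(w,\mathbf v)\le w$ by $\Pi(s)=\Pi(w)-\chi(\mathbf v)$. Writing $\mu=\mu(\|\mathbf v\|)$, we have

$$\nabla s=(\Pi'(w),-\mu\mathbf v)/\Pi'(s).$$

Since $0\le\Pi''\le1$ almost everywhere, $0\le\Pi'(w)^2-\Pi'(s)^2\le2\chi\le4R^2$. Also $\|\mu\mathbf v\|\le2R$. Therefore

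$$1\le\|\nabla s\|^2\le1+8R^2/s_0^2\le\Lambda^2.\tag{17}$$

The numerator of $\nabla s$ is $2$-Lipschitz. Its denominator is $\Lambda$-Lipschitz and at least $s_0\ge\delta$. So $\nabla s$ is Lipschitz with constant at most $(2+\Lambda^2)/\delta$.

Wherever $s\ge s_0$, the definitions reduce to

$$w^2=s^2+2\chi(\mathbf v),\qquad\nabla s=(w,-\mu\mathbf v)/s.\tag{18}$$

**3. The two slopes.** Define

$$p_0(s)=\begin{cases}\sqrt{\mathcal E},&s<s_0,\\ \omega\sqrt{(R^2-s^2)_+},&s\ge s_0,\end{cases}\qquad a_0(s)=\sqrt{\mathcal E-p_0(s)^2}.$$

The function $p_0$ is nonincreasing and $a_0$ is nondecreasing. For $s\ge s_0$,

$$\gamma a_0^2=\gamma\mathcal E-p_0^2+M_fp_0^2=\sigma_f^2+M_f\big(\kappa^2\min\{s,R\}^2+p_0^2\big).\tag{19}$$

Fix a smooth probability density supported in $[0,1]$, and let $\vartheta$ be its rescaling to $[0,\delta]$. Set

$$a(s)=\sqrt{1-\varepsilon}\,(a_0*\vartheta)(s),\qquad p(s)=(p_0*\vartheta)(s-\delta).$$

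Monotonicity gives $a_0(s-\delta)\le(a_0*\vartheta)(s)\le a_0(s)$ and $p_0(s-\delta)\le p(s)\le p_0(s-2\delta)$. Hence

$$a^2+p^2\ge(1-\varepsilon)\mathcal E,\qquad a^2\le(1-\varepsilon)a_0^2,\qquad p\ge p_0.\tag{20}$$

Differentiating $\vartheta$ in the convolutions gives an absolute constant $C_1\ge1$ with

$$0\le a'\le C_1a_0/\delta,\qquad|a''|\le C_1\sqrt{\mathcal E}/\delta^2,\qquad|p'|\le C_1\sqrt{\mathcal E}/\delta.\tag{21}$$

**4. The instance.** Apply Lemma 4 with $\ell=\delta\sqrt{\varepsilon\gamma}/(4C_1\Lambda)\le\delta$. Let $\mathbf x=(w,\mathbf v,\mathbf y)$ and $\mathbf x^0=(w_0,\mathbf 0,\mathbf 0)$, and take $\mathbf d_i$ as in Appendix G. For $j\in\{1,\dots,m\}$, define

$$F_j(\mathbf x)=\int_s^\infty p(t)\,dt-a(s)\big(4\ell-\Psi_j(\mathbf y)+\Psi_0(\mathbf y)\big)+\sqrt{\mathcal E}\,\Psi_0(\mathbf y),$$

$$f_i(\mathbf x)=F_j(\mathbf x)+\kappa w\langle\mathbf d_i,\mathbf v\rangle,$$

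where $s=s(w,\mathbf v)$. The average of the $f_i$ is $F_j$. Put

$$\mathbf h_i=\kappa(\langle\mathbf d_i,\mathbf v\rangle,\ w\mathbf d_i),\qquad\tilde p=p+a'\,(4\ell-\Psi_j+\Psi_0)\in[p,\ p+4\ell a'].$$

In the blocks $(w,\mathbf v)$ and $\mathbf y$, the gradient is

$$\nabla f_i=\big(\mathbf h_i-\tilde p\nabla s,\ \ a\nabla\Psi_j+(\sqrt{\mathcal E}-a)\nabla\Psi_0\big).$$

Property 2 of Lemma 4 gives

$$\|\nabla_{\mathbf y}f_i\|=\|\nabla_{\mathbf y}F_j\|\ge a\|\nabla\Psi_j\|.\tag{22}$$

We use the following noiseless oracle, which does not depend on $j$:

$$\tilde g_i=\big(\mathbf h_i-p\nabla s,\ \ (\sqrt{\mathcal E}-a)\nabla\Psi_0\big).$$

**5. Verifying the bias condition.** By (17), (20)–(22) and the choice of $\ell$,

$$\|\mathbf b_i\|^2\le(4\ell a'\Lambda)^2+a^2\|\nabla\Psi_j\|^2\le\varepsilon\gamma a_0^2+\gamma a^2+M_f\|\nabla_{\mathbf y}f_i\|^2\le\gamma a_0^2+M_f\|\nabla_{\mathbf y}f_i\|^2.$$

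So (3) follows once we prove

$$\gamma a_0^2\le\sigma_f^2+M_f\|\mathbf h_i-\tilde p\nabla s\|^2.\tag{23}$$

For $s<s_0$, the left side is zero. For $s\ge s_0$, (18) gives $\langle\mathbf h_i,\nabla s\rangle=\kappa w(1-\mu)\langle\mathbf d_i,\mathbf v\rangle/s$. There are two cases.

- Suppose this inner product is nonpositive. Then $\|\mathbf h_i-\tilde p\nabla s\|^2\ge\kappa^2w^2+\tilde p^2\ge\kappa^2s^2+p_0^2$, and (23) follows from (19).
- Suppose it is positive. Then $\|\mathbf v\|>R$ and $\langle\mathbf d_i,\mathbf v\rangle>0$, so $w^2\ge2\chi\ge R^2$. The component of $\mathbf h_i-\tilde p\nabla s$ along the unit vector $(0,\mathbf d_i)$ is $\kappa w+\tilde p\mu\langle\mathbf d_i,\mathbf v\rangle/s\ge\kappa R$. Now (23) follows from $\gamma a_0^2\le\gamma\mathcal E=\sigma_f^2+M_f\kappa^2R^2$.

**6. Heterogeneity, gap and smoothness.** Condition (4) holds because

$$\|\mathbf h_i\|\le\kappa\|(w,\mathbf v)\|\le\zeta+\kappa\|\mathbf x-\mathbf x^0\|.$$

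At $\mathbf x^0$ we have $s=w_0$, $a=0$ and $\Psi_0=0$. By (16),

$$F_j(\mathbf x^0)\le\int_{w_0-2\delta}^\infty p_0\le3\delta\sqrt{\mathcal E}+\Delta.$$

Also $F_j\ge-4\ell\sqrt{\mathcal E}$. The initial gap is therefore at most $\Delta+7\delta\sqrt{\mathcal E}=(1+\varepsilon)\Delta$.

View $F_j$ as a function of $(s,\mathbf y)$. By (21), Lemma 4 and $\ell\le\delta$, its gradient is bounded by $C\sqrt{\mathcal E}$ and is $(C\sqrt{\mathcal E}/\ell)$-Lipschitz. By the chain rule and Step 2, its gradient in $\mathbf x$ has Lipschitz constant at most

$$C\sqrt{\mathcal E}\,\Lambda^2/\ell\le C\varepsilon^{-6}\gamma^{-2}\mathcal E/\Delta.$$

This is at most $\varepsilon L$ if $C_0$ is large enough. The bilinear term in $f_i$ is $\kappa$-smooth, so $f_i$ is $(1+\varepsilon)L$-smooth.

Dividing all functions and oracles by $1+\varepsilon$ now gives Assumption 1, and preserves (3) and (4).

**7. Final combination.** Before this rescaling, (17), (20) and (22) show that $\|\nabla F_j\|^2\ge(1-\varepsilon)\mathcal E$ wherever $\|\nabla\Psi_j\|=1$. Draw $j$ uniformly. The output of any algorithm is independent of $j$. By property 3 of Lemma 4, its expected error on the rescaled instance is at least

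$$\Big(1-\frac1m\Big)\frac{1-\varepsilon}{(1+\varepsilon)^2}\,\mathcal E\ge\Big(1-\frac1m\Big)(1-3\varepsilon)\mathcal E.$$

Let $m\to\infty$. $\square$

### I. Proof of Corollary 3

Let $S=\sigma_f^2+M_f\zeta^2+\sqrt{M_f}L\Delta$. If $M_f\le1/2$, then (6) gives $\mathcal E^*\le4S$. Otherwise $\mathcal E^*\le2L\Delta\le3S$. Together with $\mathcal E^*\le2L\Delta$, this proves the upper bound.

For the lower bound, note that decreasing $M_f$ and $\sigma_f$ only shrinks the class of instances. Fix a small absolute constant $c_0\le1/2$. Decrease both parameters continuously until $S$ becomes $S'=\min\{S,c_0L\Delta\}$. The new parameters satisfy $\sqrt{M_f}\le c_0$, so $\gamma\ge1/2$. By (6), their floor lies in $[S',4S']$. For $c_0$ small enough, Theorem 3 applies with $\varepsilon=1/4$ and gives $\mathcal E^*\ge S'/4$.

Finally, if $\zeta=\sigma_f=0$, then $\mathcal E=4\sqrt{M_f}L\Delta/(\pi\gamma)$. For each fixed $\varepsilon$, Theorem 3 applies once $M_f$ is small enough. This gives the stated asymptotics. $\square$
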